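# Quasi-Likelihood Ratio Test for the Drift of Jump-Diffusion Processes of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive quasi-likelihood ratio test for the $d\times d$ drift parameter of a $d$-dimensional jump-diffusion observed with step $h$ on $[0,T]$, where $d\to\infty$, $d=O(T)$ and $dTh\to0$. The drift is smooth, dissipative and linear in the parameter, with non-degenerate features that may be nonlinear in the state. The Brownian and compound Poisson noises are additive. The unknown jump law satisfies moment bounds of order two and permits detection by a threshold. After an explicit correction of the quasi-score, the statistic for a simple drift hypothesis is asymptotically normal, with mean and variance computed from the data. This includes the case where $d$ is proportional to $T$. If $d=o(T)$, subtracting one explicit random term from the ordinary statistic restores the $\chi^2$ approximation. Without correction, that approximation holds if $d^2=o(T)$, and for linear features only then. In a Lévy–Ornstein–Uhlenbeck example with $d=o(T)$, jumps make every non-random recentering fail unless $d=o(T^{3/4})$.

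## 1. Introduction

Let $W$ be a $d$-dimensional standard Brownian motion, and let $J$ be a compound Poisson process with intensity $\lambda\ge0$ whose jumps are distributed as $Z$. Consider

$$
dX_t=b(X_t,B)\,dt+S^{1/2}dW_t+dJ_t,\qquad b(x,B)=b_0(x)+B\phi(x), \tag{1.1}
$$

where $X_0$, $W$ and $J$ are independent. The maps $b_0,\phi:\mathbb R^d\to\mathbb R^d$ are known, and we call the components of $\phi$ the features. The parameter of interest is $B\in\mathbb R^{d\times d}$. The positive definite matrix $S$, the intensity $\lambda$ and the law of $Z$ are unknown. We observe $x_i=X_{ih}$ for $0\le i\le n$ and put $T=nh$. The dimension and all coefficients may depend on $n$.

In fixed dimension, quasi-likelihood inference with a threshold filter was developed by Shimizu and Yoshida (2006) and Ogihara and Yoshida (2011), and its efficiency was proved by Ogihara and Uehara (2023). Adaptive tests for diffusions were studied by Kitagawa and Uchida (2014) and Kawai and Uchida (2022). Nishikawa, Kawai and Uchida (2025) constructed an adaptive quasi-likelihood ratio test for jump-diffusions and obtained its $\chi^2$ limit. Their motivation is the instability of inference when there are many parameters, but their theorems keep the number of parameters fixed. We ask how large a model the $\chi^2$ approximation can tolerate, and what replaces it beyond that size.

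Let $\Lambda_n$ be the drift part of their statistic for a simple hypothesis on $B$. We assume a smooth dissipative drift, non-degenerate features, detectable jumps with moment bounds of order two, $d\to\infty$, $d=O(T)$ and $dTh\to0$. We prove the following.

1. An explicitly corrected and studentized statistic converges to $N(0,1)$ throughout the range $d=O(T)$.
2. If $d=o(T)$, then $\Lambda_n-\mathfrak b_n$ is asymptotically $\chi^2_{d^2}$, where $\mathfrak b_n\ge0$ is an explicit statistic.
3. $\Lambda_n$ itself is asymptotically $\chi^2_{d^2}$ if $d^2=o(T)$. For $\phi(x)=x$ this condition is necessary, and the size of the uncorrected test tends to one if $d^2/T\to\infty$.
4. In an isotropic Lévy–Ornstein–Uhlenbeck (Lévy-OU) model with $d=o(T)$, a non-random replacement for $\mathfrak b_n$ exists when there are no jumps. With Gaussian jumps, none exists unless $d=o(T^{3/4})$.

The proofs use neither sparsity nor stationarity.

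For independent data, Wilks' theorem in growing dimension has been studied by Portnoy (1988), Sur, Chen and Candès (2019), He et al. (2021) and Chardon, Pathak and Zhivotovskiy (2026). Work on high-dimensional OU processes mainly concerns estimation rates under sparsity or low rank; see Gaïffas and Matulewicz (2019), Dexheimer and Strauch (2024) and Marushkevych, Pina and Podolskij (2026). Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyse cointegration statistics of large Gaussian autoregressions through random matrix theory. Lahiry and Tieplova (2026) treat time series regression in proportional dimension when the noise is independent of the regressors.

In (1.1) the regressors respond to past noise, and this feedback causes the difficulty. Mikusheva and Sølvsten (2023) showed that feedback biases least squares through off-diagonal sums of the hat matrix. They corrected a scalar contrast under linear feedback with finitely many lags. A related adjustment of the score appears in dynamic panels (Dhaene and Jochmans, 2016). Our correction is the analogue for nonlinear feedback at all lags. The new point is the fluctuation theorem for the resulting quadratic statistic in $d^2$ parameters. We are not aware of an earlier result of this kind for nonlinear dynamics in proportional dimension.

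The proof writes the corrected statistic as a double Gaussian divergence and follows the integration by parts strategy of Nourdin and Nualart (2010). Bellec and Zhang (2021) use single divergences for high-dimensional inference with independent data.

Section 2 lists the notation and assumptions. Section 3 defines the correction and states the central limit theorem. Section 4 treats the test, and Section 5 works out the Lévy-OU example. All proofs are in Section 6.

## 2. Notation and assumptions

1. For vectors, matrices, tensors and linear maps, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean (Hilbert–Schmidt) norm and inner product. The operator norm is $\|\cdot\|$ and the nuclear norm is $\|\cdot\|_*$.
2. For $g:\mathbb R^d\to\mathbb R^d$, the derivative $\nabla^kg(x)$ is regarded as a linear map from the Euclidean space $(\mathbb R^d)^{\otimes k}$ to $\mathbb R^d$.
3. We write $\Delta_iX=X_{ih}-X_{(i-1)h}$, and similarly for $W$ and $J$. Unless stated otherwise, $B$ is the true value and $b=b(\cdot,B)$.
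4. $L\ge1$ is an arbitrary fixed number. Positive constants $C,c$ depend only on $L$ and may change between occurrences.
5. For $r=r_n\to\infty$, we write $Y_n\simeq\chi^2_r$ if $\sup_x|\mathbb P(Y_n\le x)-\mathbb P(\chi_r^2\le x)|\to0$. Equivalently, $(Y_n-r)/\sqrt{2r}\overset d\to N(0,1)$. The upper $\varepsilon$ point of $\chi_r^2$ is $\chi^2_{r,\varepsilon}$.

The model is subject to three conditions.

**[A1]** The maps $b$ and $\phi$ are $C^4$. For all $x,v$ and $1\le k\le4$,
$$\|\nabla^kb(x)\|\le L,\qquad\|\nabla^k\phi(x)\|\le L,\qquad\langle v,\nabla b(x)v\rangle\le-|v|^2/L.$$

**[A2]** $L^{-1}I\le S\le LI$, and $\mathbb E|X_0|^2+|b(0)|^2+|\lambda\mathbb EZ|^2+\lambda\mathbb E|Z|^2\le Ld$.

**[A3]** Either (i) $|\nabla\phi(x)^\top v|\ge|v|/L$ for all $x,v$, or (ii) the matrix $\Gamma$ in (3.1) satisfies $\mathbb P(\Gamma\ge TI/L)\to1$.

Let $\varrho=\varrho_n>0$ be the threshold of the jump filter. The balance conditions are as follows.

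**[B1]** $d\to\infty$ and $d\le LT$.

**[B2]** $h(dT+\log n)=o(\varrho^2\wedge1)$, $\lambda^2hT\to0$ and $\lambda T\,\mathbb P(|Z|\le2\varrho)\to0$.

**Remark 2.1.** [A1] and [A3] hold for the Lévy-OU drift $b(x)=Bx$ if $\|B\|\le L$ and $B+B^\top\le-2I/L$. For a suitable $L$ they also hold for the nonlinear network
$$b(x)=-\theta x+B(\varphi(x^{(1)}),\dots,\varphi(x^{(d)}))^\top.$$
Here $\theta$ and $\varphi\in C^4$ are fixed, $\varphi$ has four bounded derivatives, $\inf\varphi'>0$, and $\sup_n\|B\|\sup\varphi'<\theta$. The matrix $B$ may be dense and non-normal.

**Remark 2.2.** The requirement $dTh=d\,nh^2\to0$ is the usual balance condition multiplied by $d$. The rest of [B2] ensures that the filter classifies all increments correctly with probability tending to one. We have not tried to optimize [B2].

## 3. Quasi-maximum likelihood estimation

### 3.1. Adaptive estimator

Let $\mathcal I=\{i:|\Delta_iX|\le\varrho\}$. The first step of the adaptive method estimates $S$, and the second maximizes a quasi-log likelihood in $B$:
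$$
\check S=\frac1{h\,\#\mathcal I}\sum_{i\in\mathcal I}\Delta_iX\,\Delta_iX^\top,\qquad
l_n(B)=-\frac1{2h}\sum_{i\in\mathcal I}\big|\check S^{-1/2}\{\Delta_iX-hb(x_{i-1},B)\}\big|^2 .
$$
Put
$$
\Gamma=h\sum_{i\in\mathcal I}\phi(x_{i-1})\phi(x_{i-1})^\top,\qquad
M(B)=\sum_{i\in\mathcal I}\phi(x_{i-1})\{\Delta_iX-hb(x_{i-1},B)\}^\top. \tag{3.1}
$$
The matrices $\Gamma$ and $\check S$ are invertible with probability tending to one. On that event, the maximizer of $l_n$ is $\check B=B+M(B)^\top\Gamma^{-1}$.

### 3.2. Correction for feedback

For $i,j\in\mathcal I$, define the hat matrix $P$ and the $d\times d$ response matrices $R_{ij}$ by
$$
P_{ij}=h\,\phi(x_{i-1})^\top\Gamma^{-1}\phi(x_{j-1}),\qquad P^\perp=I-P,
$$
$$
R_{ij}(B)=h\,\nabla\phi(x_{i-1})\{I+h\nabla b(x_{i-2},B)\}\cdots\{I+h\nabla b(x_j,B)\}\quad(j<i).
$$
An empty product is $I$, and $R_{ij}=0$ for $j\ge i$. With all sums over $\mathcal I$, set
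$$
G=\sum_{i,j}P_{ij}R_{ij},\qquad
V_{ij}=\sum_lP^\perp_{il}\,\Gamma^{-1/2}R_{lj}\check S^{1/2},\qquad
\Upsilon=\sum_{i,j}\operatorname{vec}(V_{ij})\operatorname{vec}(V_{ji})^\top .
$$
The $d^2\times d^2$ matrix $\Upsilon$ is symmetric. The corrected squared error of $\check B$ is
$$
\Lambda_n^\circ(B)=\big|\check S^{-1/2}(\check B-B+\check SG^\top\Gamma^{-1})\Gamma^{1/2}\big|^2
=\big|\Gamma^{-1/2}(M+G\check S)\check S^{-1/2}\big|^2 .
$$
All these quantities depend only on the data and $B$.

**Theorem 3.1.** Assume [A1]–[A3], [B1] and [B2]. At the true value of $B$,
$$
\frac{\Lambda_n^\circ-d^2-\operatorname{tr}\Upsilon}{\sqrt{2(d^2+|\Upsilon|^2)}}\overset d\longrightarrow N(0,1),\qquad\text{and}\qquad\|\Upsilon\|_*=O_p(d^2/T).
$$

**Corollary 3.1.** If in addition $d=o(T)$, then $\Lambda_n^\circ\simeq\chi^2_{d^2}$.

**Remark 3.1.** Since $L$ is arbitrary, $d/T$ may tend to any finite limit. Inverting Theorem 3.1 gives confidence regions for $B$ of asymptotically exact level, without estimating the jump law.

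## 4. Quasi-likelihood ratio test

Consider $H_0:B=B_0$ against $H_1:B\ne B_0$. The quasi-likelihood ratio statistic and its correction term are
$$
\Lambda_n(B_0)=2\{l_n(\check B)-l_n(B_0)\}=\big|\Gamma^{-1/2}M(B_0)\check S^{-1/2}\big|^2,\qquad
\mathfrak b_n(B_0)=\big|\Gamma^{-1/2}G(B_0)\check S^{1/2}\big|^2 .
$$

### 4.1. Asymptotic distribution of test statistics

**Theorem 4.1.** Assume [A1]–[A3], [B1] and [B2]. Under $H_0$,
$$
\Lambda_n=\Lambda_n^\circ+\mathfrak b_n+O_p(d^{3/2}T^{-1/2}),\qquad\mathfrak b_n=O_p(d^3/T).
$$
In particular $\Lambda_n=d^2+\mathfrak b_n+O_p(d)$. If $d=o(T)$, then $\Lambda_n-\mathfrak b_n\simeq\chi^2_{d^2}$.

**Theorem 4.2.** Assume [A1]–[A3], [B1], [B2] and $H_0$.

(i) If $d^2=o(T)$, then $\Lambda_n\simeq\chi^2_{d^2}$.

(ii) Let $\phi(x)=x$. Then $\Lambda_n\simeq\chi^2_{d^2}$ if and only if $d^2=o(T)$. If $d^2/T\to\infty$, then $\mathbb P(\Lambda_n>\chi^2_{d^2,\varepsilon})\to1$ for every $\varepsilon\in(0,1)$.

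Part (ii) holds for every admissible sequence of drifts $b_0$, linear or not, and of jump laws.

### 4.2. Consistency of test

**Theorem 4.3.** Assume [A1]–[A3], [B1], [B2] and $d=o(T)$. Suppose that $b(\cdot,B_0)$ also satisfies [A1]. If
$$\frac{T|B-B_0|^2}{d+d^5/T^3}\to\infty,$$
then $\mathbb P\{\Lambda_n(B_0)-\mathfrak b_n(B_0)>\chi^2_{d^2,\varepsilon}\}\to1$.

For $d=O(T^{3/4})$ the condition reads $T|B-B_0|^2/d\to\infty$. This is the separation that the $\chi^2$ test needs in a Gaussian shift model with $d^2$ coordinates and noise variance $1/T$.

### 4.3. The case in which the null hypothesis has free drift parameters

Let $\Theta_0$ be an affine subspace of $\mathbb R^{d\times d}$, and let $\check B^*$ maximize $l_n$ on $\Theta_0$. The statistic for $H_0:B\in\Theta_0$ is $\Lambda_n(\check B^*)$.

**Theorem 4.4.** Assume [A1]–[A3], [B1], [B2] and $B\in\Theta_0$.

(i) If $q=\dim\Theta_0$ satisfies $q=o(d)$ and $(q+1)d^3=o(T^3)$, then $\Lambda_n(\check B^*)-\mathfrak b_n(\check B^*)\simeq\chi^2_{d^2-q}$.

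(ii) Let $\Theta_0$ consist of the matrices whose last $l$ columns vanish, where $l\ge d/L$. If $d^2=o(T)$, then $\Lambda_n(\check B^*)\simeq\chi^2_{dl}$.

For fixed $q$, part (i) covers the whole range $d=o(T)$.

**Remark 4.1.** We make no claim about power when $d$ is proportional to $T$. We also give no feasible correction for null hypotheses with of order $d^2$ free drift parameters. State-dependent diffusion and jump coefficients, which Nishikawa, Kawai and Uchida (2025) allow in fixed dimension, are not covered.

## 5. An example

Fix $\alpha,\beta,\sigma>0$ and $\lambda\ge0$. Consider the following $d$-dimensional version of the model simulated by Nishikawa, Kawai and Uchida (2025):
$$
dX_t=-\beta X_t\,dt+\alpha\,dW_t+dJ_t,\qquad X_0=0,\qquad Z\sim N(0,\sigma^2I). \tag{5.1}
$$
We test $B=-\beta I$ with $b_0=0$ and $\phi(x)=x$. Take $\varrho=h^\rho$ with $0<\rho<1/2$, and suppose that
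$$
d\to\infty,\qquad d=o(T),\qquad dTh^{1-2\rho}\to0. \tag{5.2}
$$
Since $\mathbb P(|Z|\le2\varrho)\le(2\varrho/\sigma)^d$, all assumptions of Section 2 hold.

Here $R_{ij}=\mathsf R_{ij}I$, where $\mathsf R_{ij}=h(1-\beta h)^{i-j-1}\mathbf 1_{\{j<i\}}$. The corrections reduce to
$$
\mathfrak b_n=\{\operatorname{tr}(P\mathsf R)\}^2\operatorname{tr}(\check S\Gamma^{-1}),\qquad
\operatorname{tr}\Upsilon=\operatorname{tr}\{(P^\perp\mathsf R)^2\}\operatorname{tr}(\check S\Gamma^{-1}),\qquad|\Upsilon|=|\operatorname{tr}\Upsilon|.
$$

**Proposition 5.1.** Under (5.1) and (5.2),
$$\mathfrak b_n=\{\vartheta+o_p(1)\}\frac{d^3}T,\qquad\vartheta=\frac{\alpha^2}{2\beta(\alpha^2+\lambda\sigma^2)}.$$
If $d^2/T\to\tau<\infty$, then $(\Lambda_n-d^2)/(\sqrt2\,d)\overset d\to N(\tau\vartheta/\sqrt2,1)$.

For instance, if $\beta=1/2$, $\lambda\sigma^2=\alpha^2$ and $\tau=4$, the uncorrected 5% test has limiting size about $0.41$.

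Jumps reduce $\vartheta$, but they also make $\mathfrak b_n$ fluctuate. This limits every non-random correction of Bartlett type, even one that uses the true jump law.

**Theorem 5.1.** Assume (5.1) and (5.2). Consider the statement that $\Lambda_n-m_n\simeq\chi^2_{d^2}$ for some non-random sequence $m_n$. It is true if $\lambda=0$. If $\lambda>0$, it implies $d=o(T^{3/4})$.

## 6. Proofs

Throughout, [A1]–[A3], [B1] and [B2] are in force and $n$ is large.

### 6.1. Preliminary results

#### 6.1.1. Reduction to a Gaussian problem

**Lemma 6.1.**

(i) $\mathbb E|X_t|^2\le Cd$ and $\mathbb E|X_t-X_s|^2\le Cd|t-s|$.

(ii) With probability tending to one, $\mathcal I$ is the set of intervals without jumps. Also $\#\mathcal I/n\to1$ in probability.

(iii) The law of $((x_i),J)$ is within $o(1)$ in total variation of its law in the model
$$
x_i=x_{i-1}+hb(x_{i-1})+\sqrt h\,S^{1/2}\xi_i+\Delta_iJ, \tag{6.1}
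$$
where the $\xi_i$ are independent $N(0,I)$ vectors, independent of $(x_0,J)$.

(iv) $\|\check S-S\|=o_p(1/d)$.

*Proof.* (i) Itô's formula, [A1] and [A2] give $\frac d{dt}\mathbb E|X_t|^2\le-\mathbb E|X_t|^2/L+Cd$. Hence $\mathbb E|X_t|^2+\mathbb E|b(X_t)|^2\le Cd$. The increment bound then follows from (1.1).

(ii) We have $\mathbb E\sum_i|\int_{(i-1)h}^{ih}b(X_t)dt|^2\le ChdT$ and $\max_i|\Delta_iW|^2=O_p(h(d+\log n))$. So $\max_i|\Delta_iX-\Delta_iJ|=o_p(\varrho)$. By [B2], with probability tending to one, no interval contains two jumps and every jump has norm above $2\varrho$. Finally $\lambda h\to0$.

(iii) Condition on $(X_0,J)$ and apply Girsanov's theorem. The relative entropy is at most
$$C\sum_i\int_{(i-1)h}^{ih}\mathbb E|b(X_t)-b(x_{i-1})|^2dt\le ChdT\to0.$$
Pinsker's inequality gives the claim.

(iv) Work in (6.1) and expand $\check S$. The Gaussian sample covariance contributes $O_p(\sqrt{d/n})$, and the squared drift contributes $O_p(hd)$. The cross term is a martingale given $J$, and is $O_p(d\sqrt{h/n})$ by Lenglart's inequality. Each of these is $o(1/d)$, because $d\le LT$ and $hdT\to0$. ∎

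From now on we work in (6.1) and take $\mathcal I$ to be the set of intervals without jumps. Let $\mathcal G=\sigma(x_0,J,\xi_i:i\notin\mathcal I)$, and write $\mathbb E_{\mathcal G}$ and $\mathbb P_{\mathcal G}$ for conditioning on $\mathcal G$. Convergence of conditional quantities is understood in probability.

Let $\Xi$ and $\Phi$ be the $\mathcal I\times d$ matrices with rows $\xi_t$ and $\Phi_t=\sqrt h\,\phi(x_{t-1})$. Given $\mathcal G$, the matrix $\Xi$ is standard Gaussian and $\Phi$ is a $C^4$ function of it. Moreover $\Gamma=\Phi^\top\Phi$, $P=\Phi\Gamma^{-1}\Phi^\top$ and $M=\Phi^\top\Xi S^{1/2}$. We write $\partial_{sk}=\partial/\partial\Xi_{sk}$, $\nabla_s$ for the derivative in $\xi_s$, and $\nabla$ for the derivative in $\Xi$.

We also replace $\check S$ by $S$, except where $\check S$ is displayed. This has three effects:

- $\Lambda_n$ and $\mathfrak b_n$ are multiplied by $1+o_p(1/d)$.
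- $\Lambda_n^\circ-\Lambda_n-\mathfrak b_n=2\operatorname{tr}(G^\top\Gamma^{-1}M)$ is unchanged.
- Every $V_{ij}$ is multiplied by the same matrix, which is $I+o_p(1)$ in operator norm.

With $S$ in place, we show below that $\Lambda_n,\mathfrak b_n=O_p(d^2)$ and $\sum|V_{ij}|^2=O_p(d)$. Thus $\Lambda_n$, $\Lambda^\circ_n$, $\mathfrak b_n$ and $\Upsilon$ change by $o_p(d)$, and the order of $\|\Upsilon\|_*$ is preserved. The bounds in (iv) give more precisely
$$d^2\|\check S-S\|=O_p(\sqrt{hdT}\,d^2/T+hd^3).$$
To keep the remainder of Theorem 4.1 we sharpen the last term. The plug-in error in $\Lambda_n-\Lambda_n^\circ-\mathfrak b_n=-2\operatorname{tr}(G^\top\Gamma^{-1}M)-2\mathfrak b_n$ comes from $\mathfrak b_n$ alone. It is therefore $o_p(\mathfrak b_n/d)=o_p(d^2/T)$, which is within that remainder.

#### 6.1.2. Derivatives and singular values of the design

Put $\omega_l=\sqrt h\,e^{-lh/(10L)}\mathbf 1_{\{l\ge1\}}$ and $\kappa_l=\sqrt h\,\omega_l$. Then
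$$
\sum_l\kappa_l+\sum_l\omega_l^2\le C,\qquad\sum_{t,s}\kappa_{t-s}^2\le CT,\qquad\sum_{t,s}\kappa_{t-s}|Y_{ts}|\le C\|Y\|_* . \tag{6.2}
$$
The first bound shows that convolution with $\kappa$ is bounded on $\ell^2$, a fact we use freely. The third follows from this and the singular value decomposition of $Y$.

**Lemma 6.2.** We have $\nabla_s\Phi_t=R_{ts}S^{1/2}$. For $1\le k\le4$,
$$
\|\nabla_{s_1}\cdots\nabla_{s_k}\Phi_t\|\le C\sqrt h\prod_{l=1}^k\omega_{t-s_l}. \tag{6.3}
$$
Consequently $\Xi\mapsto\Phi$ is $C$-Lipschitz, and for fixed vectors $v,y$,
$$
|\nabla^k(\Phi v)|^2\le CT|v|^2,\qquad|\nabla^k(\Phi^\top y)|^2\le Cd|y|^2. \tag{6.4}
$$

*Proof.* Differentiating (6.1) gives the formula for $\nabla_s\Phi_t$. By [A1], $\|I+h\nabla b\|\le e^{-h/(2L)}$. We show by induction that
$$\|\nabla_{s_1}\cdots\nabla_{s_k}x_{t-1}\|\le C\prod_l\omega_{t-s_l}.$$
The case $k=1$ is immediate.

For $k\ge2$, the derivative of $x_j$ equals $I+h\nabla b(x_{j-1})$ times that of $x_{j-1}$, plus $h$ times a remainder. The remainder is a sum of maps $\nabla^mb$ with $m\ge2$, each composed with a tensor product of lower derivatives. Its norm is at most
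$$C\prod_l\omega_{j-s_l}\le Ce^{4(t-j)h/(10L)}\prod_l\omega_{t-s_l}\qquad(j<t).$$
Since $4/10<1/2$, summing over $j<t$ closes the induction. The chain rule for $\phi$ gives (6.3).

The Lipschitz bound and the first part of (6.4) follow from (6.2). For the second part, note that $\sum_s\omega_{t-s}\omega_{t'-s}\le Ce^{-c|t-t'|h}$. Each of the $d$ columns of $\Phi$ therefore contributes at most $C\sum_{t,t'}|y_ty_{t'}|he^{-c|t-t'|h}\le C|y|^2$. ∎

The next proof uses the block small-ball method of Simchowitz et al. (2018).

**Lemma 6.3.** Let $\bar\Phi=\mathbb E_{\mathcal G}\Phi$. Then $\mathbb P(\|\Phi-\bar\Phi\|\le C\sqrt T)\to1$. There is also $c_0>0$ such that $\Omega_n=\{\Gamma>c_0^2TI\}$ satisfies $\mathbb P(\Omega_n)\to1$.

*Proof.* For a unit vector $v$, the function $|(\Phi-\bar\Phi)v|$ is $C$-Lipschitz. Its conditional second moment is at most $CT$, by the Poincaré inequality and (6.4). Gaussian concentration and a $1/2$-net with at most $5^{LT}$ points give the first claim.

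The second claim needs proof only under [A3](i). Fix a small $\epsilon>0$. We first show that, for each unit vector $v$ and each $\mathcal G$-measurable $y$,
$$
\mathbb P_{\mathcal G}(|\Phi v-y|^2\le c\epsilon T)\le e^{-cT/\epsilon}\quad\text{on }\{\#\mathcal I\ge15n/16\}, \tag{6.5}
$$
where $c$ does not depend on $\epsilon$.

Divide the indices into blocks of length $\ell=\lceil\epsilon/h\rceil$. At least half of the blocks have three quarters of their indices in $\mathcal I$. In such a block, condition on the earlier noise and let $t$ run over the last $\lceil\ell/4\rceil$ indices from $\mathcal I$. Regard $g_t=h^{-1/2}(\Phi v-y)_t$ as a function of the noise in the block. By (6.3), [A3](i) and $|(I+h\nabla b)^\top z|\ge(1-Lh)|z|$,
$$c\epsilon\le|\nabla g_t|^2\le C\epsilon,\qquad|\nabla^2g_t|^2\le C\epsilon^2.$$
The Hermite expansion gives $\operatorname{Var}g\ge\mathbb E|\nabla g|^2-\frac12\mathbb E|\nabla^2g|^2$, so $\mathbb Eg_t^2\ge c\epsilon$.

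Thus $Y=(h\sum_tg_t^2)^{1/2}$ has $\mathbb EY^2\ge c\epsilon^2$ and is $C\epsilon$-Lipschitz. Hence $\mathbb EY^4\le C(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge c\epsilon^2$ with conditional probability at least $c$. A Chernoff bound over the blocks proves (6.5).

Now suppose that $\|\Phi-\bar\Phi\|\le C\sqrt T$ and $|\Phi v|\le c_0\sqrt T$ for some unit vector $v$, with $c_0\le1$. Then $\bar\Phi v$ lies in a ball of radius $C\sqrt T$ in the range of $\bar\Phi$, which has dimension at most $d$. Approximate $v$ by $v'$ in a $c_0$-net of the sphere, and $\bar\Phi v$ by $y'$ in a $c_0\sqrt T$-net of that ball. Then $|(\Phi-\bar\Phi)v'+y'|\le Cc_0\sqrt T$.

Take $c_0$ to be a small multiple of $\sqrt\epsilon$. By (6.5), such a pair exists with probability at most $(C/\epsilon)^de^{-cT/\epsilon}$. This tends to zero for small $\epsilon$, since $d\le LT$. ∎

We extend $P$ smoothly outside $\Omega_n$. Let $f$ be smooth and even, with $0\le f\le1$, $f=0$ near zero, and $f(x)=1$ for $|x|\ge c_0$. Put
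$$D=T^{-1/2}\begin{pmatrix}0&\Phi\\\Phi^\top&0\end{pmatrix}.$$
On $\Omega_n$, the matrices $P$, $\Psi=\Phi\Gamma^{-1}$ and $\Gamma^{-1/2}$ are blocks of $f(D)$, $T^{-1/2}f(D)/D$ and $T^{-1/2}f(D)/\sqrt{D^2}$, respectively. We use these blocks as definitions everywhere. Then $0\le P\le I$ and $\operatorname{rank}P\le d$, while $\Psi$ and $\Gamma^{-1/2}$ have operator norm at most $CT^{-1/2}$.

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant for $|\cdot|$. So, as functions of $\Phi$, the matrix $P$ is $CT^{-1/2}$-Lipschitz, and $\Psi$ and $\Gamma^{-1/2}$ are $C/T$-Lipschitz.

**Lemma 6.4.** Everywhere, $|\nabla^kP|^2\le Cd$ for $0\le k\le4$, and $|\Psi|^2+|\nabla\Psi|^2\le Cd/T$.

*Proof.* The bound for $\Psi$ follows from the preceding paragraph and $|\nabla\Phi|^2\le CdT$. The case $k=0$ is clear.

For $k\ge1$, fix $\Xi$ and take independent standard Gaussian directions $\zeta_1,\dots,\zeta_k$, so that $|\nabla^kP|^2=\mathbb E_\zeta|\partial_{\zeta_1}\cdots\partial_{\zeta_k}P|^2$. For a non-empty set $A$ of directions, let $D_A$ be the corresponding derivative of $D$. By (6.4) and $d\le LT$,
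$$\mathbb E_\zeta D_A^2\le CI,\qquad\mathbb E_\zeta|D_A|^2\le Cd.$$
By Duhamel's formula, $\partial_{\zeta_1}\cdots\partial_{\zeta_k}e^{i\theta D}$ is a sum over ordered partitions $(A_1,\dots,A_m)$ of the directions. Each summand is $(i\theta)^m$ times an integral over a simplex of products $O_0D_{A_1}O_1\cdots D_{A_m}O_m$. The matrices $O_j$ are unitary and do not depend on $\zeta$.

The factors $D_{A_j}$ are independent. Integrating them from right to left bounds the mean squared norm of each product by $Cd$. Finally, $1-f$ has a rapidly decreasing Fourier transform, so integration in $\theta$ gives the claim. ∎

#### 6.1.3. A central limit theorem for double divergences

For an index $a=(s,k)$, let $\delta_a=\Xi_a-\partial_a$ be the Gaussian adjoint of $\partial_a$. For a vector field $w$, put $\delta(w)=\langle w,\Xi\rangle-\operatorname{div}w$. For a symmetric $\mathcal I\times\mathcal I$ matrix function $Q(\Xi)$, put
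$$
\Pi=Q\otimes I_d,\qquad F_Q=\sum_{a,b}\delta_a\delta_b\Pi_{ab},\qquad\mathcal H_Q(Y)=\sum_{k,s,t}Y_{st}\,\partial_{sk}\partial_{tk}Q .
$$
Thus $\mathcal H_Q$ is a linear map on $\mathcal I\times\mathcal I$ matrices. It vanishes on antisymmetric matrices and takes symmetric values.

We use two standard bounds whose constants do not depend on the dimension. The second is Meyer's inequality; see Nualart (2006, Propositions 1.3.1 and 1.5.7).
$$
\mathbb E_{\mathcal G}\delta(w)^2\le\mathbb E_{\mathcal G}(|w|^2+|\nabla w|^2),\qquad
\sum_{k\le2}\mathbb E_{\mathcal G}|\nabla^kF_Q|^4\le C\sum_{k\le4}\mathbb E_{\mathcal G}|\nabla^k\Pi|^4. \tag{6.6}
$$

**Proposition 6.1.** Let $Q$ be $C^4$, with $\|Q\|\le C$ and $|\nabla^kQ|^2\le Cd$ for $0\le k\le4$. Then $|\mathcal H_Q|\le Cd$. Suppose further that, for some $\mathcal G$-measurable $\sigma_n^2\in[0,C]$,
$$
\mathbb E_{\mathcal G}|\mathcal H_Q(Q)|^2=o(d^3),\qquad
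\mathbb E_{\mathcal G}\big|2d|Q|^2+\operatorname{tr}\mathcal H_Q^2-\sigma_n^2d^2\big|=o(d^2).
$$
Then $\mathbb E_{\mathcal G}e^{i\theta F_Q/d}-e^{-\sigma_n^2\theta^2/2}\to0$, locally uniformly in $\theta$.

*Proof.* The Cauchy–Schwarz inequality gives $|\mathcal H_Q|^2\le d|\nabla^2Q|^2\le Cd^2$.

Write $F=F_Q$, $\psi=e^{i\theta F/d}$ and $\varphi(\theta)=\mathbb E_{\mathcal G}\psi$, with $\theta$ bounded. By (6.6), $\nabla F$ and $\nabla^2F$ are $O(d)$ in $L^4$. Hence $\nabla\psi$ and $\nabla^2\psi$ are $O(1)$ in $L^2$. Two integrations by parts give
$$
\varphi'(\theta)=\frac id\,\mathbb E_{\mathcal G}\langle\Pi,\nabla^2\psi\rangle=-\frac\theta{d^2}\,\mathbb E_{\mathcal G}[\psi\langle\Pi,\nabla^2F\rangle]+O(1/d).
$$
The relation $\partial_a\delta_c=\delta_c\partial_a+\mathbf 1_{\{a=c\}}$ yields
$$
\partial_a\partial_bF=2\Pi_{ab}+2\sum_c\delta_c(\partial_a\Pi_{bc}+\partial_b\Pi_{ac})+\sum_{c,e}\delta_c\delta_e\partial_a\partial_b\Pi_{ce}.
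$$
Multiply by $\psi\Pi_{ab}$, sum, and integrate by parts again. We obtain
$$
\mathbb E_{\mathcal G}[\psi\langle\Pi,\nabla^2F\rangle]
=\mathbb E_{\mathcal G}\Big[\psi\{2d|Q|^2+4\tau_Q+\operatorname{tr}\m athcal H_Q^2\}+\langle\nabla\psi,4v+2v'\rangle+\langle\nabla^2\psi,\mathcal H_Q(Q)\otimes I_d\rangle\Big],
$$
where
$$
\tau_Q=\sum_{k,s,t,u}\partial_{uk}Q_{st}\,\partial_{sk}Q_{tu},\qquad
v_{uk}=\sum_{s,t}Q_{st}\,\partial_{sk}Q_{tu},\qquad
v'_{u'k}=\sum_{s,t,u}\partial_{uk}Q_{st}\,\mathcal H_Q(e_se_t^\top)_{uu'} .
$$
By the Cauchy–Schwarz inequality,
$$|\tau_Q|\le|\nabla Q|^2\le Cd,\qquad|v|\le|Q||\nabla Q|\le Cd,\qquad|v'|\le|\nabla Q||\mathcal H_Q|\le Cd^{3/2}.$$
Together with the hypotheses, these bounds give $\varphi'(\theta)=-\theta\sigma_n^2\varphi(\theta)+o(1)$. Integration completes the proof. ∎

#### 6.1.4. The variance and the centering

We now compute at a fixed point of $\Omega_n$. Put $U=\Phi\Gamma^{-1/2}$, and hold the factor $\Gamma^{-1/2}$ constant when differentiating. The projection onto the columns of $U$ is still $P$, and at the given point these columns $U^j$ are orthonormal. The rows of $U$ are denoted by $U_t$.

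Let $K_{ts}=\nabla_sU_t$, a $d\times d$ matrix. Let $K^{jk}$ be the $\mathcal I\times\mathcal I$ matrix formed by the $(j,k)$ entries of the $K_{ts}$. Each $K^{jk}$ is strictly lower triangular. Put $V^{jk}=P^\perp K^{jk}$. Writing $\mu,\nu$ for pairs $(j,k)$, we have $\Upsilon_{\mu\nu}=\operatorname{tr}(V^\mu V^\nu)$.

Lemma 6.2 gives
$$
\|K_{ts}\|\le\frac{C\kappa_{t-s}}{\sqrt T},\qquad
\Big|\sum_k\partial_{sk}\partial_{uk}U_t\Big|\le C\sqrt{\frac dT}\,\kappa_{t-s}\,\omega_{t-u}. \tag{6.7}
$$
By (6.2), it follows that
$$
\sum_\mu|K^\mu|^2\le Cd,\qquad\sum_\mu\big(|K^\mu z|^2+|K^{\mu\top}z|^2\big)\le\frac{Cd}T|z|^2. \tag{6.8}
$$
The bounds (6.8) also hold for $V^\mu$.

For a direction of differentiation with derivatives $\dot U$ and $\ddot U$, and with $\operatorname{sym}Y=Y+Y^\top$,
$$
\begin{aligned}
\dot P&=\operatorname{sym}(P^\perp\dot UU^\top),\\
\ddot P&=2P^\perp\dot U\dot U^\top P^\perp-2U\dot U^\top P^\perp\dot UU^\top-2\operatorname{sym}(P^\perp\dot UU^\top\dot UU^\top)+\operatorname{sym}(P^\perp\ddot UU^\top).
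\end{aligned} \tag{6.9}
$$

**Lemma 6.5.** On $\Omega_n$,
$$\|\mathcal H_P\|\le C\sqrt d,\qquad|\operatorname{tr}\mathcal H_P^2-2|\Upsilon|^2|\le Cd^{3/2},\qquad\|\Upsilon\|_*\le Cd^2/T.$$

*Proof.* The four terms of $\ddot P$ give a decomposition $\mathcal H_P=\mathcal H_0+\mathcal H_1+\mathcal H_2+\mathcal H_3$ on symmetric matrices, where $\mathcal H_0(Y)=2\sum_\mu V^\mu YV^{\mu\top}$. We first show that the last three maps have Hilbert–Schmidt norm at most $C\sqrt d$.

Let $\mathcal V$ be the block matrix whose $(k,j)$ block is $V^{jk}$. By (6.7) and (6.8), $\|\mathcal V\|\le CT^{-1/2}$ and $|\mathcal V|^2\le Cd$. Hence $|\mathcal H_1|^2\le4|\mathcal V^\top\mathcal V|^2\le Cd/T$. Next, since $\sum_t|U_t|^2=d$,
$$
|\mathcal H_2|^2\le C\sum_{t,s,s'}\Big|\sum_{t'}K_{t's'}K_{ts}^\top U_{t'}\Big|^2
\le\frac C{T^2}\sum_{t,s}\kappa_{t-s}^2\sum_{s'}\Big(\sum_{t'}\kappa_{t'-s'}|U_{t'}|\Big)^2\le\frac{Cd}T .
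$$
The second part of (6.7) gives $|\mathcal H_3|^2\le Cd$.

For the main term, (6.8) gives $|\mathcal H_0|\le Cd$. It also gives $\|\mathcal H_0\|\le Cd/T$, because $\langle Y',\mathcal H_0(Y)\rangle=2\sum_\mu\langle Y'V^\mu,V^\mu Y\rangle$. This proves the first claim, and it shows that $\operatorname{tr}\mathcal H_P^2=\operatorname{tr}\mathcal H_0^2+O(d^{3/2})$.

On symmetric matrices, the map $Y\mapsto AYA^\top$ has trace $\{(\operatorname{tr}A)^2+\operatorname{tr}A^2\}/2$. Therefore
$$
|\operatorname{tr}\mathcal H_0^2-2|\Upsilon|^2|\le2\sum_{\mu,\nu}|V^\mu V^\nu|^2\le Cd^2/T,
$$
which proves the second claim.

Finally, $\operatorname{tr}(K^\mu K^\nu)=0$ by triangularity, so
$$
\Upsilon_{\mu\nu}=-\langle K^{\mu\top}P,K^\nu P\rangle-\langle V^\mu P,K^{\nu\top}P\rangle. \tag{6.10}
$$
A matrix with entries $\langle y_\mu,z_\nu\rangle$ has nuclear norm at most $(\sum|y_\mu|^2\sum|z_\nu|^2)^{1/2}$. Applying (6.8) to the $d$ columns of $U$ proves the last claim. ∎

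**Lemma 6.6.** We have
$$
F_P=\Lambda_n^\circ-d^2-\operatorname{tr}\Upsilon+O_p(\sqrt d),\qquad
\Lambda_n=\Lambda_n^\circ+\mathfrak b_n+O_p(d^{3/2}T^{-1/2}).
$$
On $\Omega_n$, we also have $\mathfrak b_n\le Cd^3/T$.

*Proof.* Define the $\mathcal I\times d$ matrices $w$, $y$, $w_1$ and $w_2$ everywhere by
$$
w_{uk}=\sum_s\partial_{sk}P_{su},\qquad y_t=\sum_s(\nabla_s\Phi_t)^\top\Psi_s,\qquad w_1=-\Psi GS^{1/2},\qquad w_2=P^\perp y .
$$
On $\Omega_n$, (6.9) shows that column $k$ of $w$ is $\sum_j\{(\operatorname{tr}V^{jk})U^j+V^{jk}U^j\}$. Since $\operatorname{tr}V^{jk}=-\langle P,K^{jk}\rangle$, we have there
$$
w_1=Pw,\qquad w_2=P^\perp w,\qquad\Lambda_n=|P\Xi|^2,\qquad\Lambda_n^\circ=|P\Xi-w_1|^2,\qquad\mathfrak b_n=|w_1|^2 .
$$

*Step 1: bounds for $\delta(w_1)$ and $\delta(w_2)$.* By (6.3),
$$|y_t|+|\nabla y_t|\le C\sum_s\kappa_{t-s}(|\Psi_s|+|\nabla\Psi_s|).$$
Lemma 6.4 gives $|y|+|\nabla y|\le C\sqrt{d/T}$. Hence $|w_2|\le C$ and $|\nabla w_2|\le C\sqrt d$.

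By (6.2), $\|G\|\le Cd$. A directional derivative $\dot P$ has rank at most $2d$, so
$$\Big|\sum_{t,s}\dot P_{ts}R_{ts}\Big|\le C\sqrt d\,\|\dot P\|_*\le Cd|\dot P|.$$
Also $|\nabla R_{ts}|\le C\sqrt d\,\kappa_{t-s}$. Thus $|\nabla G|\le Cd^{3/2}$, and $|w_1|+|\nabla w_1|\le Cd^{3/2}T^{-1/2}$. This proves the bound on $\mathfrak b_n$. By (6.6),
$$\delta(w_1)=O_p(d^{3/2}T^{-1/2}),\qquad\delta(w_2)=O_p(\sqrt d).$$

*Step 2: the first identity.* The rest of the proof takes place on $\Omega_n$. Expanding the definition of $F_P$ gives
$$F_P=\Lambda_n-d^2-2\langle w,\Xi\rangle+\operatorname{div}w.$$
Put $\gamma=\sum_{k,t,u}P_{tu}\partial_{uk}w_{tk}$. The product rule gives $\operatorname{div}w_1=|w|^2+\gamma$. Applying $\sum_{k,s,u}\partial_{sk}\partial_{uk}$ to $P_{su}=\sum_tP_{st}P_{tu}$ gives $\operatorname{div}w=2\gamma+|w|^2+\tau_P$. Hence
$$\operatorname{div}w_1-\operatorname{div}w_2=|w|^2-\tau_P,$$
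which is a Euclidean case of the identity of Walczak (1990). Substituting $\langle w_2,\Xi\rangle=\delta(w_2)+\operatorname{div}w_2$, we obtain
$$F_P=\Lambda_n^\circ-d^2-\tau_P+|w_2|^2-2\delta(w_2).$$

By (6.9) and $U^\top V^\mu=0$,
$$
\tau_P-\operatorname{tr}\Upsilon=\sum_{j,l,k}\langle V^{jk}U^l,V^{lk}U^j\rangle=\sum_{t,t',s,s'}P^\perp_{tt'}\,U_{s'}^\top K_{ts}K_{t's'}^\top U_s .
$$
Put $g_t=\sum_s\kappa_{t-s}|U_s|$, so that $|g|^2\le Cd$. The last sum is at most
$$\frac CT\sum_{t,t'}|P^\perp_{tt'}|g_tg_{t'}\le\frac CT(1+|P|)|g|^2\le C\sqrt d$$
in absolute value. This proves the first identity.

*Step 3: the second identity.* We have
$$\Lambda_n-\Lambda_n^\circ-\mathfrak b_n=2\delta(w_1)+2(\operatorname{div}w_1-|w_1|^2).$$
The field $w_1$ is unchanged when $\Phi$ is replaced by $U$. The derivative of $U(U^\top U)^{-1}$ at the given point is $P^\perp\dot U-U\dot U^\top U$. Differentiating this factor, then $P$, and then $K$ in $w_1$ gives
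$$
\operatorname{div}w_1=|w_1|^2-\langle y,w_1\rangle-\sum_{j,l,k}\langle V^{lk}U^j,\operatorname{sym}(K^{jk})U^l\rangle-\sum_{s,t,u}P_{tu}\Big\langle U_s,\sum_k\partial_{sk}\partial_{uk}U_t\Big\rangle .
$$
The second term is $O(d^2/T)$ by Step 1, and the third is $O(d^2/T)$ by (6.8). For the last term, use (6.7) and
$$\sum_u|P_{tu}|\,\omega_{t-u}\le C\Big(\sum_uP_{tu}^2\Big)^{1/2}=C|U_t|.$$
That term is then bounded by $C\sqrt{d/T}\sum_t|U_t|g_t\le Cd^{3/2}T^{-1/2}$. ∎

### 6.2. Proofs of Section 3

*Proof of Theorem 3.1.* Extend the array $V=(V_{ts})$ and the matrix $\Upsilon$ outside $\Omega_n$ by using the smooth versions of $P$ and $\Gamma^{-1/2}$. The array $R=(R_{ts})$ has $|R|^2\le CdT$. Hence $|\Upsilon|\le|V|^2\le Cd$ everywhere.

For a unit direction $\zeta$, (6.3) gives
$$|\partial_\zeta R|^2\le Cd\sum_t\Big(\sum_s\kappa_{t-s}|\zeta_s|\Big)^2\le Cd.$$
The Lipschitz bounds for $P$ and $\Gamma^{-1/2}$ then give $|\partial_\zeta V|\le C\sqrt{d/T}$. So $|\Upsilon|$ is $Cd/\sqrt T$-Lipschitz. By the Poincaré inequality, its conditional variance is at most $Cd^2/T=o(d^2)$.

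Put $\sigma_n^2=2+2(\mathbb E_{\mathcal G}|\Upsilon|)^2/d^2\in[2,C]$. We apply Proposition 6.1 with $Q=P$. On $\Omega_n$, we have $|P|^2=d$, and Lemma 6.5 gives
$$|\mathcal H_P(P)|^2\le Cd^2,\qquad\operatorname{tr}\mathcal H_P^2=2|\Upsilon|^2+O(d^{3/2}).$$
Outside $\Omega_n$, the two integrands in the hypotheses are bounded by $Cd^3$ and $Cd^2$, and $\mathbb P_{\mathcal G}(\Omega_n^c)\to0$. Hence
$$
\mathbb E_{\mathcal G}e^{i\theta F_P/(d\sigma_n)}\to e^{-\theta^2/2}. \tag{6.11}
$$
Since $2(d^2+|\Upsilon|^2)/(d\sigma_n)^2\to1$ in probability, Lemma 6.6 gives the limit law. The bound on $\|\Upsilon\|_*$ is in Lemma 6.5. ∎

Corollary 3.1 follows, because $|\operatorname{tr}\Upsilon|$ and $|\Upsilon|$ are $o_p(d)$ when $d=o(T)$. In that case we also have $\sigma_n^2\to2$.

### 6.3. Proofs of Section 4

Theorem 4.1 follows from Lemma 6.6, Theorem 3.1 and Corollary 3.1.

#### 6.3.1. Proof of Theorem 4.2

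Part (i) is immediate from Theorem 4.1. Let $\phi(x)=x$. We claim that, for every small fixed $\epsilon>0$,
$$
\limsup_n\mathbb P(\mathfrak b_n<c\epsilon^5d^3/T)\le C\epsilon. \tag{6.12}
$$
By the Cauchy–Schwarz inequality, $\mathfrak b_n\ge(\operatorname{tr}G)^2/(L\operatorname{tr}\Gamma)$. By Lemma 6.1, $\operatorname{tr}\Gamma\le dT/\epsilon$ with probability at least $1-C\epsilon-o(1)$. It remains to bound $\operatorname{tr}G$ from below.

Extend $U$ and $\Phi$ by zero rows outside $\mathcal I$, and put $A_i=\nabla b(x_{i-1})$. For $y=(y_i)_{i\le n}$, the vectors $z_i=\sum_jR_{ij}y_j$ satisfy $z_1=0$ and $z_{i+1}=z_i+h(A_iz_i+y_i)$. Summing $|z_{i+1}|^2-|z_i|^2$ over $i$ and using dissipativity gives
$$\langle y,z\rangle\ge|z|^2/(2L)-h|y|^2.$$
Let $\ell=\lceil\epsilon/h\rceil$ and $(\mathcal Ay)_i=\ell^{-1}\sum_{j=i-\ell}^{i-1}y_j$, where terms with index at most zero vanish. The recursion gives
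$$h\ell(\mathcal Ay)_i=z_i-z_{i-\ell}-h\sum_{j=i-\ell}^{i-1}A_jz_j,$$
so $|z|\ge c\epsilon|\mathcal Ay|$. Apply both inequalities with $y_i=U_{ij}e_k$, and sum over $j$ and $k$. This yields
$$\operatorname{tr}G\ge c\epsilon^2d\,|\mathcal AU|^2-hd^2 .$$

In the original model, Lemma 6.1(i) gives $\mathbb E|\Phi-\mathcal A\Phi|^2\le C(\epsilon+\lambda h)dT$, where the term $\lambda h$ accounts for the deleted rows. On $\Omega_n$ we have $|U-\mathcal AU|^2\le C|\Phi-\mathcal A\Phi|^2/T$. Since $|U|^2=d$, it follows that $|\mathcal AU|^2\ge d/4$ with probability at least $1-C\epsilon-o(1)$. This proves (6.12).

If $d^2/T\to\infty$, then (6.12) and Theorem 4.1 give $(\Lambda_n-d^2)/d\to\infty$ in probability.

By passing to subsequences, it remains to rule out $\Lambda_n\simeq\chi^2_{d^2}$ when $d^2/T\to\tau\in(0,\infty)$. If it held, then $Y_n=(\Lambda_n-\mathfrak b_n-d^2)/d$ and $Y_n+\mathfrak b_n/d$ would have the same limit law. Thus
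$$\mathbb E[\arctan(Y_n+\mathfrak b_n/d)-\arctan Y_n]\to0.$$
The integrand is non-negative and $Y_n$ is tight, so $\mathfrak b_n/d\to0$ in probability. This contradicts (6.12). ∎

#### 6.3.2. Proofs of Theorems 4.3 and 4.4

For a $d\times d$ matrix $E$, put $N(E)=|\check S^{-1/2}E\Gamma^{1/2}|$. With probability tending to one, $N(E)\ge c\sqrt T|E|$ for all $E$.

**Lemma 6.7.**

(i) For a non-random subspace $\mathcal E$ of dimension $q\ge1$,
$$\sup_{0\ne E\in\mathcal E}\frac{|\operatorname{tr}(\check S^{-1}EM)|}{N(E)}=O_p(\sqrt q).$$

(ii) Suppose that $b(\cdot,B')$ satisfies [A1] with $2L$ in place of $L$. Then, on $\Omega_n\cap\{\|\check S\|\le2L\}$,
$$|\mathfrak b_n(B')-\mathfrak b_n(B)|\le Cd^{5/2}|B'-B|/T.$$

*Proof.* (i) We may replace $\check S$ by $S$, because $\|\check S-S\|\,|\Gamma^{-1/2}M|=o_p(1)$. Put $\bar\Gamma=\mathbb E_{\mathcal G}\Gamma$. The martingale $\operatorname{tr}(S^{-1}EM)$ has conditional variance $|S^{-1/2}E\bar\Gamma^{1/2}|^2$. So, with $\bar\Gamma$ in place of $\Gamma$, the squared supremum has conditional mean at most $q$. By the Poincaré inequality and Lemma 6.3,
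$$\bar\Gamma\le\bar\Phi^\top\bar\Phi+CTI\le2\Gamma+CTI\le C\Gamma$$
with probability tending to one.

(ii) Telescoping the product that defines $R_{ts}$ gives
$$|R_{ts}(B')-R_{ts}(B)|\le C\kappa_{t-s}|B'-B|.$$
By (6.2), $|G(B')-G(B)|\le Cd|B'-B|$. Both $|G(B)|$ and $|G(B')|$ are at most $Cd^{3/2}$, and the claim follows. ∎

*Proof of Theorem 4.3.* Put $E=B-B_0$, so that $M(B_0)=M(B)+\Gamma E^\top$. Lemma 6.7 and Theorem 4.1 give
$$
\Lambda_n(B_0)-\mathfrak b_n(B_0)=d^2+O_p(d)+N(E)^2+O_p\big((1+d^{5/2}T^{-3/2})N(E)\big).
$$
By assumption, $N(E)^2$ dominates both error terms. Since $\chi^2_{d^2,\varepsilon}=d^2+O(d)$, the result follows. ∎

*Proof of Theorem 4.4.* (i) Put $E=\check B^*-B$. Since $l_n$ is quadratic, $\Lambda_n(\check B^*)=\Lambda_n(B)-N(E)^2$. Moreover $N(E)$ equals the supremum in Lemma 6.7(i) for $\mathcal E=\Theta_0-B$. Hence $N(E)^2=O_p(q)$ and $|E|=O_p(\sqrt{q/T})=o_p(1)$. By Lemma 6.7(ii),
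$$
\Lambda_n(\check B^*)-\mathfrak b_n(\check B^*)=\Lambda_n(B)-\mathfrak b_n(B)+O_p\big(q+d\sqrt{qd^3/T^3}\big).
$$
The error is $o_p(d)$, so Theorem 4.1 applies.

(ii) Let primes denote the objects built from the first $d-l$ columns of $\Phi$. Then $\Lambda_n(\check B^*)=|Q\Xi|^2$, where $Q=P-P'$. The estimates of Section 6.1 remain valid for a design with fewer than $d$ columns, with the centering $d^2$ replaced by $d(d-l)$. Since $d^2=o(T)$, two applications of Lemma 6.6 give
$$|Q\Xi|^2=dl+F_Q+o_p(d).$$

On $\Omega_n$, we have $|Q|^2=l$ and $\|\mathcal H_Q\|\le C\sqrt d$. The proof of Lemma 6.5 gives
$$
\operatorname{tr}\mathcal H_Q^2=2|\Upsilon|^2+2|\Upsilon'|^2-4\sum_{\mu,\nu}\{\operatorname{tr}(V^\mu V'^\nu)\}^2+O(d^{3/2}).
$$
The mixed traces satisfy (6.10), with $K'^\nu$ in place of $K^\nu$ and with $P'$ in the second inner product. So the right-hand side is $O(d^4/T^2+d^{3/2})=o(d^2)$. Proposition 6.1 now applies with $\sigma_n^2=2l/d\ge2/L$. ∎

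### 6.4. Proofs of Section 5

Here the constants may depend on $\alpha,\beta,\lambda$ and $\sigma$. On $\Omega_n$ we have $\mathfrak b_n=\mathsf b(\Phi)$, where
$$\mathsf b=\alpha^2\mathsf g^2\mathsf m,\qquad\mathsf g=\operatorname{tr}(P\mathsf R),\qquad\mathsf m=|\Psi|^2 .$$
We use the smooth versions of $P$ and $\Psi$. As functions of $\Phi$, the quantities $\mathsf g$, $\mathsf m$ and $\mathsf b$ are then globally Lipschitz, with constants
$$
C\sqrt{d/T},\qquad C\sqrt d\,T^{-3/2},\qquad Cd^{5/2}T^{-3/2}, \tag{6.13}
$$
respectively. The last constant is both $o(d)$ and $o(d^3/T)$.

The rows deleted by the filter have expected total squared norm $O(hdT)=o(1)$. We may therefore restore them when evaluating $\mathsf b$. Then $\Phi=\mathsf R\mathsf N$, where $\mathsf N$ has independent rows $\alpha\xi_i+h^{-1/2}\Delta_iJ$.

#### 6.4.1. Proof of Proposition 5.1

The entries of $\mathsf N$ are centered and uncorrelated. They have variance $\alpha^2+\lambda\sigma^2$ and fourth moment $O(1/h)$.

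For $\mathsf A=\mathsf R^\top\mathsf R$ and for $\mathsf A=\mathsf R^\top\mathsf R^2$, we have $|\mathsf A|^2\le CT$ and $|\mathsf A_{ii}|\le Ch$. Each entry of $\mathsf N^\top\mathsf A\mathsf N$ therefore has variance $O(T)$. The traces of these two matrices $\mathsf A$ are asymptotic to $T/(2\beta)$ and $T/(4\beta^2)$.

Put $\nu=(\alpha^2+\lambda\sigma^2)/(2\beta)$. Since $d=o(T)$,
$$
\Big|\frac\Gamma T-\nu I\Big|^2+\Big|\frac{\Phi^\top\mathsf R\Phi}T-\frac\nu{2\beta}I\Big|^2=o_p(d).
$$
Combining this with $\|\Gamma^{-1}\|=O_p(1/T)$, we obtain, up to factors $1+o_p(1)$,
$$
\mathsf g\sim\frac d{2\beta},\qquad\mathsf m\sim\frac d{\nu T},\qquad\operatorname{tr}\Gamma^{-2}\sim\frac d{\nu^2T^2},\qquad\operatorname{tr}(\Psi^\top\mathsf R\Psi)\sim\frac d{2\beta\nu T}. \tag{6.14}
$$
The first two relations give the formula for $\mathfrak b_n$. The limit law then follows from Theorem 4.1. ∎

#### 6.4.2. Proof of Theorem 5.1

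By (6.13) and the Poincaré inequality, $\mathsf b(\Phi)=\mathbb E_{\mathcal G}\mathsf b(\Phi)+o_p(d)$. Lemma 6.6 and (6.11) then give
$$
\mathbb Ee^{i\theta(\Lambda_n-m_n-d^2)/d}=e^{-\theta^2}\,\mathbb Ee^{i\theta(\mathbb E_{\mathcal G}\mathsf b(\Phi)-m_n)/d}+o(1).
$$
Thus $\Lambda_n-m_n\simeq\chi^2_{d^2}$ if and only if $\mathsf b(\Phi)-m_n=o_p(d)$. If $\lambda=0$, then $\mathcal G$ is trivial, and $m_n=\mathbb E\,\mathsf b(\Phi)$ works.

Now let $\lambda>0$. Suppose that such a sequence $m_n$ exists, and that $d\ge cT^{3/4}$ along a subsequence. Add $k=\lfloor\sqrt T\rfloor$ jumps at independent uniform times in $[0,T]$, with independent sizes distributed as $Z$. The likelihood ratio of the new model with respect to the old one depends only on the number of jumps. Its second moment is
$$\sum_{j\le k}\binom kj^2j!\,(\lambda T)^{-j}\le e^{k^2/(\lambda T)}\le C.$$
Hence the new design $\Phi+E$ also satisfies $\mathsf b(\Phi+E)-m_n=o_p(d)$. It follows that
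$$\mathsf b(\Phi+E)-\mathsf b(\Phi)=o_p(d). \tag{6.15}$$

We have $E=A\mathsf Z$. Here $\mathsf Z$ is a $k\times d$ matrix of independent $N(0,\sigma^2)$ variables. The columns of $A$ are $h^{-1/2}\mathsf Re_j$ for independent uniform indices $j$. Geometric summation gives
$$|A|^2\sim\frac k{2\beta},\qquad\operatorname{tr}(A^\top\mathsf RA)\sim\frac k{4\beta^2},\qquad\mathbb E|PA|^2\le\frac{Ckd}T.$$
The off-diagonal part of $A^\top A$ has expected squared norm $O(k^2/T)$, so $\|A\|=O_p(1)$. Consequently
$$\|E\|=O_p(\sqrt d),\qquad|E|^2=O_p(kd),\qquad|PE|^2=o_p(kd).$$

Expand $\mathsf g$ and $T\mathsf m$ to second order in $E$. The linear terms are conditionally centered Gaussian variables, and are $O_p(\sqrt{d/T})$ by (6.13). Each third derivative is a sum of traces that contain three factors $E$, so the remainders are $O_p(T^{-3/2}\|E\||E|^2)$. The quadratic terms that contain $PE$ are $O_p(|E||PE|/T)$. All these terms are $o_p(kd/T)$. Using (6.9), we are left with
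$$
\begin{aligned}
\mathsf g(\Phi+E)-\mathsf g(\Phi)&=\operatorname{tr}(\Gamma^{-1}E^\top\mathsf RE)-\operatorname{tr}(\Psi^\top\mathsf R\Psi\,E^\top E)+o_p(kd/T),\\
\mathsf m(\Phi+E)-\mathsf m(\Phi)&=-\operatorname{tr}(\Gamma^{-2}E^\top E)+o_p(kd/T^2).
\end{aligned}
$$

A form $\operatorname{tr}(A_1\mathsf Z^\top A_2\mathsf Z)$ has mean $\sigma^2\operatorname{tr}A_1\operatorname{tr}A_2$ and standard deviation at most $C|A_1||A_2|$. So each displayed trace may be replaced by its mean over $\mathsf Z$. By (6.14), the two terms in the first line cancel to leading order. Therefore
$$
\frac{\mathsf b(\Phi+E)}{\mathsf b(\Phi)}-1=-\frac{\sigma^2+o_p(1)}{2\beta\nu\sqrt T}.
$$
By Proposition 5.1, the difference in (6.15) is of exact order $d^3T^{-3/2}$. Along the subsequence this is at least a constant multiple of $d$, which contradicts (6.15). ∎
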